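# Learning efficiency of branched neural networks with linear units and eigenvalues of sums of symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Singular learning theory; Learning coefficient; Series–parallel linear networks; Horn's problem; Littlewood–Richardson rule

**Abstract.** The learning coefficient $\lambda$ and its order $\theta$ are known for linear neural networks whose layers form a single chain. In that case $2\lambda$ is the codimension of the set of true parameters. In this paper we determine $\lambda$ and $\theta$ for all series–parallel linear networks, with arbitrary depth, widths, nesting of branches and true rank. The answer is governed by Horn's problem on the eigenvalues of a sum of symmetric matrices. The value $\lambda$ is given by the minimum of a linear cost over a union of Littlewood–Richardson polytopes, and $\theta-1$ is the dimension of the set of minimizers. For deep networks with block-diagonal layers we evaluate the minimum in closed form. Its denominator is unbounded, so the codimension formula fails for branched networks. For a family of such networks, the depth at which $\lambda$ reaches its limit is decided by the existence of a tight fusion frame.

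## 1. Introduction

A layered network usually realizes one function by many parameters, and these parameters form a set with singularities. Its Bayesian behavior is then described by two invariants of that set, the learning coefficient $\lambda$ and its order $\theta$.

For example, let $F(w)$ be a $p\times p'$ matrix depending polynomially on $w\in\mathbf R^d$, and consider the regression model

$$Y=F(w)X+(\text{standard Gaussian noise}).$$

Assume that $E[XX^t]$ is positive definite and that the true matrix is $F^*=F(w^*)$. The Kullback function is then comparable to $\|F(w)-F^*\|^2$. For a prior density $\varphi$, the number $-\lambda$ is the largest pole of $\int\|F(w)-F^*\|^{2z}\varphi(w)\,dw$, and $\theta$ is the order of this pole. For $n$ samples, the generalization loss and the free energy satisfy

$$E[G_n]=S+\frac{\lambda}{n}+o\Big(\frac1n\Big),\qquad \mathcal F_n=nS_n+\lambda\log n-(\theta-1)\log\log n+O_p(1),$$

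where $S$ and $S_n$ are the true and empirical entropies (Watanabe, 2009).

For a chain $F=A^{(1)}\cdots A^{(L)}$ of free matrices, $\lambda$ and $\theta$ were found by Aoyagi and Watanabe (2005) when $L=2$, and by Aoyagi (2024) for all $L$. Aoyagi (2025) added biases. Pepin Lehalleur and Rimányi (2024) showed that $2\lambda$ is the codimension of $\{F=F^*\}$. At $F^*=0$ the exponent also appears in the work of Yang and Belfiore (2007) on relay channels. Tian (2026) gave a new proof at $F^*=0$ and studied the leading constants. Treisman (2026) treated depths two and three by counting arcs. These exact values serve to calibrate numerical estimators (Lau et al., 2023). For convolutional ReLU networks with skip connections, Nagayasu and Watanabe (2023) obtained upper bounds on the free energy.

The formula of Aoyagi (2024) depends on two integers $M$ and $a$, obtained by writing a sum of $\ell+1$ widths as $(M-1)\ell+a$. Our starting point is that $(\ell,\dots,\ell,a)$ is the spectrum of a sum of orthogonal projections whose ranks are these widths. If a layer corresponds to a projection, one may ask what corresponds to a general symmetric matrix. It turns out to be a block of parallel branches, of the kind used in grouped architectures (Xie et al., 2017).

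We use this correspondence to obtain $\lambda$ and $\theta$ for all series–parallel linear networks. New behavior appears at once. Let

$$F=A_1\,\mathrm{diag}(x_1,y_1,1)\,A_2\,\mathrm{diag}(x_2,y_2,1)\,A_3\,\mathrm{diag}(x_3,y_3,1)\,A_4,\tag{1}$$

with free $3\times3$ matrices $A_s$. At $F^*=0$ we find $\lambda=9/4$, which is not half of an integer.

The proof draws on several earlier ideas. Arcs are sorted by Smith normal form, as in Docampo (2013) and Treisman (2026). A real volume bound is matched with a complex bound, as in Tian (2026). The link between planar networks and Horn's problem is due to Alekseev, Podkopaeva and Szenes (2017a, 2017b), and the triangular matrices in Lemma 3 are those of Noumi and Yamada (2004).

Section 2 collects the results that we quote. Section 3 states the theorems, Section 4 proves them, and Section 5 concludes.

## 2. Log canonical threshold and Littlewood–Richardson patterns

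We write $E_h$ for the identity matrix of size $h$, and $x_+=\max(x,0)$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros.

**Definition 1.** Let $U$ be a Zariski open subset of affine $d$-space defined over $\mathbf R$. Let $J=\langle f_1,\dots,f_N\rangle\ne0$ be an ideal of real polynomials with a real zero in $U$. Take a log resolution of $J$ on $U$, defined over $\mathbf R$ (Hironaka, 1964). In local coordinates, $J$ is generated by $\prod u_i^{k_i}$, and the Jacobian is a unit times $\prod u_i^{h_i}$. Let $c(J)$ be the least ratio $(h_i+1)/k_i$ among divisors with a real point. Let $\theta(J)$ be the largest number of divisors of this ratio through one real point. For $J=0$, put $c(J)=0$ and $\theta(J)=1$.

For every compact set $K$ of real points of $U$, integration in these coordinates gives

$$\mathrm{vol}\{w\in K:\max_i|f_i(w)|\le\varepsilon\}=O\big(\varepsilon^{c(J)}(\log 1/\varepsilon)^{\theta(J)-1}\big).\tag{2}$$

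Fix an integer $D$. A *spectrum* is a vector $\mu=(\mu_1\ge\dots\ge\mu_D\ge0)$, and a *partition* is a spectrum with integer entries. We write $(x^k)$ for $k$ entries $x$ followed by zeros, and put

$$|\mu|=\sum_j\mu_j,\qquad \rho(\mu)=\sum_j(j-1)\mu_j.$$

**Definition 2.** Let $\mu,\nu,\kappa$ be spectra. A *pattern* of type $(\mu,\nu;\kappa)$ is a real $D\times D$ array $y_{ij}\ge0$, with $y_{ij}=0$ for $j>i$, such that

$$\kappa_i=\mu_i+\sum_jy_{ij},\qquad \nu_j=\sum_iy_{ij},$$

$$\mu_{i+1}+\sum_{l\le j}y_{i+1,l}\le\mu_i+\sum_{l<j}y_{il},\qquad \sum_{l\le i+1}y_{l,j+1}\le\sum_{l\le i}y_{lj}.$$

For partitions, the number of integer patterns is the Littlewood–Richardson coefficient $c^\kappa_{\mu\nu}$.

**Lemma 1.** *The following facts are known.*

(a) (Klyachko, 1998; Knutson & Tao, 1999; see also Fulton, 2000; Pak & Vallejo, 2005.) *A pattern of type $(\mu,\nu;\kappa)$ exists if and only if there are real symmetric matrices with spectra $\mu$ and $\nu$ whose sum has spectrum $\kappa$.*

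(b) (Greene, 1974; Fulton, 1997, Chapters 3 and 5.) *A semistandard tableau of shape $\kappa$ has exactly $c^\kappa_{\mu\nu}$ factorizations $P\cdot P'$ into tableaux of shapes $\mu$ and $\nu$. If the insertion tableau of a word has shape $\kappa$, then any $k$ disjoint weakly increasing subwords have total length at most $\kappa_1+\dots+\kappa_k$.*

(c) (Macdonald, 1995, II.4 and V.2.) *Let $\mu,\nu,\kappa$ be partitions, let $g$ be Haar distributed in $GL_D(\mathbf F_q[[t]])$, and put $t^\mu=\mathrm{diag}(t^{\mu_j})$. As $q\to\infty$, the probability that $t^\mu gt^\nu$ has Smith exponents $\kappa$ is*

$$c^\kappa_{\mu\nu}\,q^{\rho(\mu)+\rho(\nu)-\rho(\kappa)}\,(1+O(1/q)).$$

(d) (Ein, Lazarsfeld & Mustață, 2004, Theorem A.) *On the resolution in Definition 1, consider the complex arcs having prescribed contact orders $n_i$ with the divisors. If this set is nonempty, its image is a constructible cylinder of codimension $\sum n_i(h_i+1)$, on which $J$ has order $\sum n_ik_i$. Different vectors $(n_i)$ give disjoint images.*

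In (c), the exact probability is $g^\kappa_{\mu\nu}(q)v_\kappa/(v_\mu v_\nu)$. Here $v_\kappa=q^{(D-1)|\kappa|-2\rho(\kappa)}(1+O(1/q))$ is the volume of a double coset. The Hall polynomial $g^\kappa_{\mu\nu}$ vanishes if $c^\kappa_{\mu\nu}=0$, and otherwise has leading term $c^\kappa_{\mu\nu}q^{\rho(\kappa)-\rho(\mu)-\rho(\nu)}$.

## 3. Series–parallel neural networks with linear units

**Definition 3.** Networks and their transfer matrices are built by three rules. In the last two, $\mathcal N_0,\dots,\mathcal N_\ell$ are networks with disjoint sets of units and parameters, and $F_0,\dots,F_\ell$ are their transfer matrices.

- A single unit is a network, with $F=(1)$.
- The parallel connection $\mathcal N_0\parallel\dots\parallel\mathcal N_\ell$ has $F=\mathrm{diag}(F_0,\dots,F_\ell)$.
- The series connection $\mathcal N_0\circ\dots\circ\mathcal N_\ell$ has $F=F_0A_1F_1\cdots A_\ell F_\ell$, where the $A_s$ are matrices of new free parameters.

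The parallel connection of $H$ units is the *layer* $[H]$, with $F=E_H$. Thus $[H^{(1)}]\circ\dots\circ[H^{(L+1)}]$ is the usual chain.

Our model is any network of the form

$$\mathcal N=[p]\circ\mathcal N_1\circ\dots\circ\mathcal N_{\ell-1}\circ[p'],\qquad \ell\ge1.$$

Let $r$ be the rank of $F^*=F(w^*)$. We assume that $\varphi$ is smooth, has compact support, and is positive at a deepest point of $\{F=F^*\}$. This means a point with the least local $\lambda$ and, among those, the greatest local $\theta$. It suffices that $\varphi>0$ on a large enough ball. Fix $D$ larger than the number of units of $\mathcal N$.

**Definition 4.** A *configuration of level $m>0$* on a network, its *output* $\tau$, and its *cost* are defined recursively.

- A unit has one configuration, with output $(m,0,\dots,0)$ and cost $0$.
- On a parallel connection, choose a configuration on each member. The output lists the nonzero entries of their outputs in decreasing order. The costs add.
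- On a series connection, choose configurations on the members, with outputs $\tau^0,\dots,\tau^\ell$. Put $\kappa^0=\tau^0$. For $s=1,\dots,\ell$, choose a spectrum $\kappa^s$ and a pattern of type $(\kappa^{s-1},\tau^s;\kappa^s)$. With $\kappa=\kappa^\ell$, the output is
$$\tau_j=(\kappa_j-\ell m)_+ .$$
The cost is the sum of the costs of the members plus
$$\rho(\kappa)-\sum_{s=0}^{\ell}\rho(\tau^s).\tag{3}$$

By Lemma 1(a), an output has no more nonzero entries than the network has units, so $D$ entries always suffice.

We identify a configuration with the list of the entries of all its patterns. Let $\Gamma_r$ be the set of configurations of level $1$ on $\mathcal N$ with output $(1^r)$. It is a finite union of compact rational polytopes, and the cost is a rational affine function on each of them. Let $c_r$ be the minimum cost on $\Gamma_r$, and let $\Gamma_r^{\min}$ be the set of minimizers.

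**Theorem 1.** *We have*

$$\lambda=\frac{r(p+p'-r)+c_r}{2},\qquad \theta=\dim\Gamma_r^{\min}+1.$$

**Remark 1.** By Lemma 1(a), $c_r$ can be computed without patterns. At each series connection, choose real symmetric $D\times D$ matrices $T_s$ with spectra $\tau^s$, and let $\kappa$ be the spectrum of $T_0+\dots+T_\ell$.

**Example 1.** Take a chain with $r=0$ and $\ell+1$ widths $H^{(s)}$. Put $N=\sum_sH^{(s)}$, and suppose that $\ell H^{(s)}\le N$ for all $s$. The $T_s$ are projections, and the constraint is $\kappa_1\le\ell$. Write $N=(M-1)\ell+a$ with $0<a\le\ell$.

Among spectra with $|\kappa|=N$ and $\kappa_1\le \ell$, the value $\rho(\kappa)$ is least at $\kappa=(\ell,\dots,\ell,a)$. Diagonal projections attain this spectrum, by the Gale–Ryser theorem. Hence

$$2\lambda=\ell\binom{M-1}2+a(M-1)-\sum_s\binom{H^{(s)}}2=\frac{a(\ell-a)}{2\ell}+\frac{N^2}{2\ell}-\frac12\sum_s(H^{(s)})^2,$$

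which is the value in Aoyagi (2024, Theorem 1).

For constant widths, Aoyagi (2024) also found the limit of $\lambda$ as the depth grows. We now do this for grouped layers.

**Definition 5.** Consider the block

$$\mathcal B=([h_1]\circ[h_1'])\parallel\dots\parallel([h_g]\circ[h_g'])\parallel[h_0],\qquad g,h_0\ge0.$$

Its transfer matrix is block diagonal, with free groups of sizes $h_v\times h_v'$ and a fixed part $E_{h_0}$. Its generic rank is $H=h_0+\sum_v\min(h_v,h_v')$. Let $\alpha_1\le\dots\le\alpha_H$ list the numbers

$$|h_v-h_v'|+2i-1\qquad(1\le v\le g,\ 1\le i\le\min(h_v,h_v')),$$

together with $h_0$ copies of $\infty$. Let $\beta$ be the least nonnegative real number such that

$$\sum_{i=1}^k(i-\beta)_+\le\alpha_1+\dots+\alpha_k\qquad(1\le k\le H-r).\tag{4}$$

**Theorem 2.** *Let $\mathcal N=[p]\circ\mathcal B\circ\dots\circ\mathcal B\circ[p']$, with $L\ge1$ independent copies of $\mathcal B$ and with $p,p'\ge H$. Then*

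$$\lambda\ \ge\ \lambda_\infty:=\frac{r(p+p'-r)}2+\frac12\sum_{i=1}^{H-r}(i-\beta)_+,$$

*and equality holds whenever $L>H-r$.*

For $g=0$ and $p=p'=H$, we have $\beta=0$, and $\lambda_\infty$ is the limit found by Aoyagi.

**Theorem 3.** *In Theorem 2, let $r=0$ and $p=p'=H$. Assume that $0<\beta<1$ and that equality holds in (4) for exactly one $k$.*

1. *We have $\lambda=\lambda_\infty$ if and only if there are orthogonal projections $P_1,\dots,P_L$ of rank $k$ on $\mathbf R^H$ and numbers $x_s\ge0$ with $\sum_sx_sP_s=E_H$.*
2. *If $k<H$ and $L\ge H^2$, then $\theta=L\,(k(H-k)+1)-H^2+1$.*

A family $(x_s,P_s)$ as in part 1 is called a tight fusion frame.

**Example 2.** In (1) we have $\alpha=(1,1,\infty)$ and $\beta=1/2$, with equality in (4) only at $k=2$. The three coordinate planes of $\mathbf R^3$, with weights $1/2$, form a tight fusion frame. Hence $\lambda=9/4$.

**Example 3.** Let $k\ge3$ be odd and let $r=0$. Take one group of size $1\times\frac{k-1}2$, take $k-1$ groups of size $1\times\frac{k+1}2$, and put $h_0=1$. Then $H=k+1$, and $\alpha_1+\dots+\alpha_j=j(k+1)/2-1$ for $j\le k$. This gives $\beta=1/k$. For $L>k+1$,

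$$\lambda=\frac{(k+1)(k+2)}4-\frac{k+1}{2k}.$$

The denominator of $\lambda$ is therefore divisible by $k$.

## 4. Proof of main theorems

Let $U=\{w:\operatorname{rank}F(w)\ge r\}$, and let $J$ be the ideal of the minors of $F$ of size $r+1$.

**Lemma 2.** *We have $2\lambda=r(p+p'-r)+c(J)$ and $\theta=\theta(J)$.*

*Proof.* The group $GL_p\times GL_{p'}$ acts linearly on the first and last weight matrices. This action sends $F$ to $gFg'$ and preserves $U$ and $J$. So we may take $F^*=\mathrm{diag}(E_r,O)$, and every real zero of $J$ in $U$ can be moved into $\{F=F^*\}$.

Near a point of $\{F=F^*\}$, write $F$ in blocks $F_{ij}$, and put $\xi=(F_{11}-E_r,F_{12},F_{21})$. Then

$$F=g(\xi)\begin{pmatrix}E_r&O\\O&Z\end{pmatrix}g'(\xi),\qquad g(\xi)=\begin{pmatrix}F_{11}&O\\F_{21}&E\end{pmatrix},\quad g'(\xi)=\begin{pmatrix}E_r&F_{11}^{-1}F_{12}\\O&E\end{pmatrix},$$

where $Z=F_{22}-F_{21}F_{11}^{-1}F_{12}$. The action of $(g(\xi),g'(\xi))$ shows that $\xi$ is a submersion. It also identifies a neighborhood of the point with the product of an open set of values of $\xi$ and a piece of the manifold $\{\xi=0\}$.

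In these coordinates $Z$ does not depend on $\xi$, and

$$\langle F-F^*\rangle=\langle\xi\rangle+\langle Z\rangle,\qquad J=\langle Z\rangle .$$

Each of the $r(p+p'-r)$ coordinates $\xi$ adds $1/2$ to the local learning coefficient and leaves its order unchanged. □

The next lemma is a real counterpart of Lemma 1(c). It must hold uniformly in the partitions and retain the factor $c^\kappa_{\mu\nu}$, because this factor contributes to $\theta$. Write $e^\mu=\mathrm{diag}(e^{\mu_j})$ and

$$S_\mu(C)=\{g\in GL_D(\mathbf R):|\log\sigma_j(g)-\mu_j|\le C\text{ for all }j\}.$$

**Lemma 3.** *Let $Q$ be Haar distributed in $O(D)$. There are $C,\delta>0$, depending only on $D$, such that for all partitions $\mu,\nu,\kappa$,*

$$\Pr\big(e^\mu Qe^\nu\in S_\kappa(C)\big)\ge\delta\,c^\kappa_{\mu\nu}\,e^{\rho(\mu)+\rho(\nu)-\rho(\kappa)}.$$

*Proof.* We may assume $|\kappa|=|\mu|+|\nu|$. All implied constants depend only on $D$.

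*Step 1: coordinates.* For positive numbers $x=(x_{ij})_{1\le i\le j\le D}$, put

$$T(x)=R_DR_{D-1}\cdots R_1.$$

Here $R_i$ is upper triangular, acts as the identity on the first $i-1$ coordinates, and has entries $(R_i)_{ab}=x_{ia}x_{i,a+1}\cdots x_{ib}$ for $i\le a\le b$.

This is the path matrix of a planar network. A path visits the rows $D,D-1,\dots,1$ in turn. If it enters row $i$ in column $a\ge i$, it runs through cells $(i,a),\dots,(i,b)$ and leaves in column $b$. If $a<i$, it passes straight through. By the Lindström–Gessel–Viennot lemma, a minor of size $k$ is the sum, over families of $k$ disjoint paths, of the product of the $x_{ij}$ on those paths.

For $k\le j$, let $\Delta_{kj}$ be the minor with rows $1,\dots,k$ and columns $j-k+1,\dots,j$. Exactly one family contributes to it, and

$$\Delta_{kj}(T(x))=\prod_{i\le k}\prod_{b=i}^jx_{ib}.\tag{5}$$

So $\log\Delta$ is a unitriangular linear function of $\log x$. In particular, $x\mapsto T(x)$ is injective.

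As a function of the matrix entries, $\Delta_{kj}$ involves only the $T_{ab}$ with $a\le k$ and $b\le j$. Moreover $\partial\Delta_{kj}/\partial T_{kj}=\Delta_{k-1,j-1}$, where $\Delta_{0,j-1}=1$. Multiplying these derivatives gives

$$\prod_{a\le b}dT_{ab}=\prod_{k=1}^D\Delta_{kD}\ \prod_{i\le j}\frac{dx_{ij}}{x_{ij}}.\tag{6}$$

*Step 2: singular values.* Let $P$ be a tableau of shape $\mu$ with entries at most $D$, and let $P_{ij}$ be the number of letters $j$ in its row $i$. Define

$$B_P=\{T(x):P_{ij}\le\log x_{ij}<P_{ij}+1\}.$$

These sets are disjoint for different $P$.

A path selects a weakly increasing subword of the row word of $P$, and disjoint paths select disjoint subwords. By Lemma 1(b), every minor of size $k$ of $T\in B_P$ is $O(e^{\mu_1+\dots+\mu_k})$. By (5), the minor $\Delta_{kD}$ has exactly this order. The largest minor of size $k$ is comparable to $\sigma_1\cdots\sigma_k$, so $B_P\subset S_\mu(C_0)$ for a constant $C_0$.

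Now let $P,P'$ have shapes $\mu,\nu$, and suppose that $P\cdot P'$ is the tableau of shape $\kappa$ whose row $i$ contains only the letter $i$. There are $c^\kappa_{\mu\nu}$ such pairs. Let $T\in B_P$ and $T'\in B_{P'}$. The same path argument, applied to the concatenated word, shows that the minors of size $k$ of $TT'$ are $O(e^{\kappa_1+\dots+\kappa_k})$. Also $(TT')_{jj}\asymp e^{\kappa_j}$, so the leading principal minor has exactly this order. After enlarging $C_0$, we get $TT'\in S_\kappa(C_0)$.

*Step 3: measure.* In the QR decomposition $g=Q_0T$, the Haar measure of $GL_D(\mathbf R)$ is a constant times $dQ_0\,d\omega(T)$, where $d\omega=\prod_jT_{jj}^{-j}\,dT$. For each pair in Step 2, (5) and (6) give

$$\omega(B_P)\,\omega(B_{P'})\asymp e^{(D-1)|\kappa|-\rho(\mu)-\rho(\nu)-\rho(\kappa)}.$$

In singular values, the Haar measure has density proportional to $\prod_{i<j}(\sigma_i/\sigma_j-\sigma_j/\sigma_i)\prod_jd\sigma_j/\sigma_j$. Hence $S_\mu(C_0)$ has measure $O(e^{(D-1)|\mu|-2\rho(\mu)})$.

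Let $g,g'$ be independent, with normalized Haar measure on $S_\mu(C_0)$ and $S_\nu(C_0)$. Write $g'=Q_1T'$ and $gQ_1=Q_0T$, so that $gg'=Q_0TT'$. Summing over the pairs $(P,P')$ yields

$$\Pr\big(gg'\in S_\kappa(C_0)\big)\ge\delta\,c^\kappa_{\mu\nu}\,e^{\rho(\mu)+\rho(\nu)-\rho(\kappa)}.$$

By orthogonal invariance, the singular values of $gg'$ are distributed as those of $\Sigma Q\Sigma'$, where $\Sigma,\Sigma'$ are the diagonal matrices of singular values of $g,g'$. These differ from the singular values of $e^\mu Qe^\nu$ by factors at most $e^{2C_0}$. The lemma follows with $C=3C_0$. □

For a positive integer $m$ and a partition $\tau$, define

$$\Phi_m(\tau;z)=\sum z^{\mathrm{cost}}.$$

The sum runs over the integer configurations of level $m$, with output $\tau$, on a given network. The next two lemmas apply to $\mathcal N$ and to every network used in building it.

Say that a real matrix $F$ is *$C$-close* to $\tau$ if

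$$\big|\log\max(\sigma_j(F),e^{-m})-(\tau_j-m)\big|\le C\qquad(1\le j\le D).$$

Let the weight matrices be independent upper left corners of Haar matrices in $O(D)$. Each weight matrix has size $a\times b$ with $a+b<D$. Its density is proportional to $\det(E-A^tA)^{(D-a-b-1)/2}$ on the operator norm unit ball (Eaton, 1989, Chapter 7), and so is bounded. All transfer matrices have operator norm at most $1$.

**Lemma 4.** *There are $C,\delta>0$, independent of $m$ and $\tau$, such that*

$$\Pr(F\text{ is }C\text{-close to }\tau)\ge\delta\,\Phi_m(\tau;e^{-1}).$$

*Proof.* We use induction on the construction of the network. The claim is clear for a unit.

A matrix is $C$-close to at most $(2C+1)^D$ partitions. Hence the events below, which are indexed by tuples of partitions, overlap a bounded number of times. The probability of their union is therefore at least a constant times the sum of their probabilities.

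For a parallel connection, suppose that each $F_s$ is $C$-close to $\tau^s$. Then $F$ is $C$-close to the merged partition. The $F_s$ are independent, so summing over $(\tau^s)$ proves the claim.

For a series connection, condition on $F_0,\dots,F_\ell$, with $F_s$ being $C$-close to $\tau^s$. Put $\Sigma_s=\mathrm{diag}(\sigma_1(F_s),\dots,\sigma_D(F_s))$. By orthogonal invariance, the singular values of $F$ are distributed as those of

$$\Sigma_0Q_1\Sigma_1\cdots Q_\ell\Sigma_\ell,$$

with independent Haar matrices $Q_s$. Let $\tilde\Sigma_s$ be obtained by raising each diagonal entry of $\Sigma_s$ that is below $e^{-m}$ to $e^{-m}$. This changes the product by at most $(\ell+1)e^{-m}$ in norm. So it changes each $\max(\sigma_j,e^{-m})$ by a factor at most $\ell+2$.

Put $Y_s=e^{(s+1)m}\tilde\Sigma_0Q_1\cdots Q_s\tilde\Sigma_s$, and fix partitions $\kappa^0=\tau^0,\kappa^1,\dots,\kappa^\ell$. Given $Y_0,\dots,Y_{s-1}$, the singular values of $Y_s$ are distributed as those of

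$$\mathrm{diag}(\sigma_j(Y_{s-1}))\,Q_s\,e^m\tilde\Sigma_s .$$

If $Y_{s-1}\in S_{\kappa^{s-1}}(C_{s-1})$, this matrix differs from $e^{\kappa^{s-1}}Q_se^{\tau^s}$ by diagonal factors on the far left and far right. These factors and their inverses are bounded. Apply Lemma 3 for $s=1,\dots,\ell$ in turn. For suitable constants $C_s$, the event that $Y_s\in S_{\kappa^s}(C_s)$ for all $s$ has probability at least a constant times

$$\prod_{s=1}^\ell c^{\kappa^s}_{\kappa^{s-1}\tau^s}\cdot\exp\Big(\sum_s\rho(\tau^s)-\rho(\kappa^\ell)\Big).$$

On this event,

$$\max(\sigma_j(F),e^{-m})\asymp\max\big(e^{\kappa^\ell_j-(\ell+1)m},e^{-m}\big)=e^{(\kappa_j^\ell-\ell m)_+-m}.$$

Summing over all $(\tau^s)$ and $(\kappa^s)$ with output $\tau$ completes the induction. □

Next let the weights be independent and Haar distributed in $R=\mathbf F_q[[t]]$. Let $e_1\le e_2\le\cdots$ be the Smith exponents of a matrix over $R$, continued by $\infty$. Its *type* is the partition $\tau_j=(m-e_j)_+$, which depends only on the matrix modulo $t^m$.

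**Lemma 5.** *For fixed $m$ and $q\to\infty$,*

$$\Pr(F\text{ has type }\tau)=(1+O(1/q))\,\Phi_m(\tau;q^{-1}).$$

*Proof.* We again use induction. Units and parallel connections are immediate.

Let $A$ be any $a\times b$ matrix over $\mathbf F_q$ with $a+b\le D$. It is the upper left corner of the invertible matrix

$$\begin{pmatrix}A&E_a\\E_b&O\end{pmatrix}\oplus E_{D-a-b}.$$

So the determinant of a completion of $A$ is a nonzero polynomial of degree at most $D$ in the remaining entries. A random completion is therefore invertible with probability at least $1-D/q$. It follows that the corner of a Haar element of $GL_D(R)$ has density $1+O(1/q)$, uniformly.

In a series connection, condition on the $F_s$, with types $\tau^s$, and put them in Smith form. Up to a factor $1+O(1/q)$, the type of $F$ is distributed as that of

$$t^{m-\tau^0}g_1t^{m-\tau^1}\cdots g_\ell\,t^{m-\tau^\ell},\tag{7}$$

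with independent Haar elements $g_s\in GL_D(R)$. The inverse transpose of (7) is

$$t^{-(\ell+1)m}\cdot t^{\tau^0}g_1't^{\tau^1}\cdots g_\ell'\,t^{\tau^\ell},$$

where the $g'_s$ are again independent Haar elements. Let $\kappa^s$ be the Smith exponents of $t^{\tau^0}g_1'\cdots g_s't^{\tau^s}$, in decreasing order. Then (7) has type $(\kappa^\ell-\ell m)_+$. The $\kappa^s$ form a Markov chain whose transition probabilities are given by Lemma 1(c). Multiplying them gives the number of choices of patterns and the cost (3). □

**Proof of Theorem 1.** Let $V_m$ be the scheme over $\mathbf Z$ of jets $w(t)$ modulo $t^m$ such that $w(0)\in U$ and $J$ vanishes on $w(t)$ modulo $t^m$. These conditions say exactly that $F(w(t))$ has type $(m^r)$. The constant jet $w^*$ lies in $V_m(\mathbf C)$.

The configurations of level $m$ with output $(m^r)$ form the set $m\Gamma_r$. By Lemma 5,

$$\#V_m(\mathbf F_q)=(1+O(1/q))\,q^{md}\,\Phi_m((m^r);q^{-1}).$$

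Reduce modulo a large prime and apply the estimate of Lang and Weil (1954). It follows that $m\Gamma_r$ has integer points, and that:

- the codimension of $V_m(\mathbf C)$ is the least cost of an integer point of $m\Gamma_r$;
- the number of components of $V_m(\mathbf C)$ of top dimension is the number of integer points with that cost.

Write $c=c(J)$, $\vartheta=\theta(J)$ and $f=\dim\Gamma_r^{\min}$. The set $m\Gamma_r^{\min}$ has $O(m^f)$ integer points. It has at least a constant times $m^f$ of them when $m$ is sufficiently divisible.

Suppose $J\ne0$. Choose $\vartheta$ divisors of ratio $c$ with a common point. For large and sufficiently divisible $m$, the equation $\sum_{i=1}^{\vartheta}n_ik_i=m$ has at least a constant times $m^{\vartheta-1}$ solutions in positive integers. By Lemma 1(d), they give disjoint cylinders of codimension $cm$ inside the cylinder over $V_m(\mathbf C)$. Hence

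$$c_rm\le\operatorname{codim}V_m(\mathbf C)\le cm .$$

If $c_r=c$, each of these cylinders contains a dense open part of the cylinder over a top component. Since they are disjoint, these components are distinct, and so $m^{\vartheta-1}=O(m^f)$. We have shown that

$$c_r\le c,\qquad\text{and }\ \vartheta-1\le f\ \text{ if }c_r=c.\tag{8}$$

If $J=0$, then $V_m$ is open and $\vartheta=1$, so (8) holds as well.

For the converse, apply Lemma 4 with $\tau=(m^r)$ and $m>C$. If $F(w)$ is $C$-close to $\tau$, then $\sigma_j\ge e^{-C}$ for $j\le r$, and $\sigma_{r+1}\le e^{C-m}$. The weights are bounded, so $w$ lies in a fixed compact subset of $U$, and the generators of $J$ are $O(e^{-m})$. The density of the weights is also bounded. Therefore (2) gives, for sufficiently divisible $m$,

$$m^fe^{-c_rm}=O\big(m^{\vartheta-1}e^{-cm}\big).$$

Thus $c\le c_r$, and $f\le\vartheta-1$ if $c=c_r$. With (8), we obtain $c=c_r$ and $\vartheta=f+1$. Lemma 2 completes the proof. □

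We turn to grouped layers, with the convention $\infty\cdot0=0$.

**Lemma 6.** *An output of $\mathcal B$ at level $1$ has the form $\tau_j=1-\mu_{H+1-j}$ for $j\le H$ and $\tau_j=0$ for $j>H$, where $1\ge\mu_1\ge\dots\ge\mu_H\ge0$. The least cost of this output is $\sum_i\alpha_i\mu_i$, where an infinite value means that the output does not occur.*

*Proof.* A sum of two projections of ranks $h\ge h'$ has the eigenvalues $1\pm\gamma_j$ for $j\le h'$, the eigenvalue $1$ a further $h-h'$ times, and zeros. Here $1\ge\gamma_1\ge\dots\ge\gamma_{h'}\ge0$ are the cosines of the principal angles, and they are arbitrary.

So $[h]\circ[h']$ has output $(\gamma_j)$. The eigenvalues $1+\gamma_j$ and $1-\gamma_j$ occupy positions $j$ and $h+h'+1-j$. The cost is therefore

$$\sum_j(h+h'+1-2j)(1-\gamma_j).$$

The coefficients are the numbers listed in Definition 5. Merging the groups and applying the rearrangement inequality gives the claim. □

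**Proof of Theorem 2.** Put $\ell=L+1$ and $N=H-r$. Take a configuration in $\Gamma_r$. Let $\tau^0,\dots,\tau^\ell$ and $\kappa$ belong to the outer series connection, and put $t_j=\sum_s\tau^s_j$. Let $\mu^1,\dots,\mu^L$ describe the outputs of the blocks as in Lemma 6.

Put $u_j=(H+1-j-\beta)_+$. The sequence

$$y_j=j-1+u_j=\max(j-1,H-\beta)$$

is nondecreasing. By Ky Fan's inequality, $\kappa$ is majorized by $(t_j)$. Hence $\sum_jy_j(\kappa_j-t_j)\ge0$, that is,

$$\rho(\kappa)-\sum_s\rho(\tau^s)\ge\sum_ju_j(t_j-\kappa_j).\tag{9}$$

For $j\le r$ we have $\kappa_j=\ell+1$, and majorization forces $t_j=\ell+1$. For $r<j\le H$ we have $\kappa_j\le\ell$, so

$$t_j-\kappa_j\ge1-\sum_s\mu^s_{H+1-j}.\tag{10}$$

Adding the costs of the blocks, we get

$$\text{cost}\ \ge\ \sum_{i=1}^N(i-\beta)_++\sum_{s=1}^L\sum_{i=1}^N\big(\alpha_i-(i-\beta)_+\big)\mu^s_i.\tag{11}$$

Each inner sum is nonnegative, by (4) and summation by parts. This proves $\lambda\ge\lambda_\infty$.

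Now let $L>N$. We attain the bound with diagonal matrices $T_s$. Let $T_0$ and $T_\ell$ project onto the first $p$ and $p'$ coordinates. Any $T_s$ not specified below projects onto the first $H$ coordinates.

*Case 1: $\beta=0$.* For $1\le s\le N$, let $T_s$ project onto the coordinates $\{1,\dots,H+1\}\setminus\{r+s\}$. The diagonal of $\sum T_s$ is nonincreasing. It equals $\ell+1$ in the first $r$ places and $\ell$ in the next $N$ places, and it is at most $N+2\le\ell$ afterwards. So the output is $(1^r)$. The blocks cost nothing, and (3) equals $1+2+\dots+N$.

*Case 2: $\beta>0$.* Equality holds in (4) for some $k$, and $k>\beta$ because $\alpha_1\ge1$. Put $b=\lfloor\beta\rfloor$, and arrange the $N-b$ coordinates $r+1,\dots,H-b$ in a cycle.

For $1\le s\le N-b$, obtain $T_s$ from the projection onto the first $H$ coordinates by subtracting $1/(k-b)$ in $k$ places. These places are the coordinates $H-b+1,\dots,H$, together with the $k-b$ consecutive coordinates of the cycle starting at its $s$-th element.

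The diagonal of $\sum T_s$ is then nonincreasing. It equals $\ell+1$ for $j\le r$, equals $\ell$ for $r<j\le H-b$, and equals $t_j\le\ell$ for $j>H-b$. So the output is $(1^r)$.

Since $y_j$ is constant for $j\le H-b$, equality holds in (9). Equality holds in (10) whenever $u_j>0$. The inner sums in (11) vanish by the choice of $k$. With blocks of least cost, the bound is attained. □

**Proof of Theorem 3.** *Part 1.* We examine equality in (9)–(11). Since $y_{H+1}>y_H$, equality in (9) forces $\kappa_j=0$ for $j>H$. Since $u_j>0$ for $j\le H$, equality in (10) is also required, and it gives $\kappa=(\ell^H)$. Since $k$ is unique, the inner sums in (11) vanish exactly when $\mu^s=(x_s,\dots,x_s,0,\dots,0)$ with $k$ entries $x_s\ge 0$.

The $T_s$ are positive semidefinite and their sum has rank $H$. So they are supported on a common space of dimension $H$. On this space $T_0=T_\ell=E_H$, and $T_s=E_H-x_sP_s$ with projections $P_s$ of rank $k$. The condition $\sum T_s=\ell E_H$ becomes $\sum x_sP_s=E_H$.

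Conversely, a tight fusion frame has $x_s\le1$, and the same formulas give a configuration attaining equality.

*Part 2.* By Theorem 2, $\lambda=\lambda_\infty$. We count the integer points of $m\Gamma_0^{\min}$. At level $m$, the $x_s$ are integers with $k\sum_sx_s=Hm$.

By (4), $\alpha_k\le k-\beta<\alpha_{k+1}$. Hence $x_s$ determines the output of each group in a block of least cost. The pattern in each group is then unique, because a product of two rectangular Schur functions is multiplicity free (Stembridge, 2001). An integer pattern exists by saturation (Knutson & Tao, 1999).

Let $W_x$ be the irreducible $GL_H$-module of highest weight $(x^k)$. By the Littlewood–Richardson rule, the number of choices of patterns in the outer series connection is

$$\dim\,(W_{x_1}^*\otimes\dots\otimes W_{x_L}^*)^{SL_H}.$$

This dimension is zero unless all $x_s\le m$. Also $\bigoplus_xW_x^*=\mathbf C[\mathrm{Mat}_{H\times k}]^{SL_k}$. So our count is the dimension of the part of degree $Hm$ of the ring

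$$\mathbf C[(\mathrm{Mat}_{H\times k})^L]^{SL_H\times(SL_k)^L}.$$

By Theorem 1, $\theta$ is the Krull dimension of this ring. The group is semisimple, so this dimension is the codimension of a generic orbit (Popov & Vinberg, 1994).

Since $0<k<H$, no nonzero element of $\mathfrak{sl}_H$ preserves all subspaces of dimension $k$. Each further generic subspace therefore lowers the dimension of the stabilizer, until it reaches zero. For $L\ge H^2$ the generic stabilizer is thus finite, and

$$\theta=LHk-L(k^2-1)-(H^2-1).\qquad\square$$

**Example 4.** Commuting matrices do not suffice in Remark 1. Take groups of sizes $1\times1$, $1\times2$, $1\times2$, with $h_0=4$, $p=p'=7$, $r=0$ and $L=4$. Then $H=7$, $\beta=1/3$ and $k=3$.

Start from the four diagonals of a cube in $\mathbf R^3$, and take orthogonal complements and Naimark complements alternately (Casazza et al., 2011). This gives tight fusion frames of four subspaces, with subspace and ambient dimensions

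$$(1,3),\ (2,3),\ (2,5),\ (3,5),\ (3,7).$$

By Theorem 3, $\lambda=77/6$.

A commuting minimizer would give at most four triples in a set of seven points, with positive weights summing to $1$ at each point. Since $12<14$, some point lies in only one triple. That triple has weight $1$ and is disjoint from the others. The remaining four points are covered by at most three triples, each omitting one of them. Some point is omitted by none, and it receives more weight than an omitted point. This is a contradiction.

## 5. Conclusions

We have expressed the learning coefficient and its order for series–parallel linear networks through the eigenvalues of sums of symmetric matrices. The single chain is the case in which all the matrices are projections. The proof counts one set of integer configurations in two ways, over the reals by totally positive matrices and over finite fields by Hall polynomials. It needs no explicit resolution map.

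Branches change the answer qualitatively. The number $2\lambda$ need not be an integer, so it is not in general the codimension of the set of true parameters. With $N=H-r$, the term $N(N+1)/4$ in the infinite-depth limit becomes $\frac12\sum_{i\le N}(i-\beta)_+$, where $\beta$ is read from the sizes of the groups. These networks therefore supply test cases for numerical estimators in which counting constraints gives the wrong value.

For a general network, Theorem 1 is a finite piecewise linear optimization and not a closed formula. Our method does not cover crossing connections, fixed identity shortcuts or shared weights, since it uses the independence and invariance of the weight matrices at every series connection.
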